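# Reinforcement Learning with Stepwise Equal Opportunity Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker whose choices change the population may be required to act fairly at every step. Deng, Sun, Wu, Zhang and Parkes gave a learner for this task with reward regret and fairness violation $\tilde O(k^{-1/3})$ in episode $k$. It solves a nonconvex program in every episode. We determine what is possible once computation is counted. We keep their assumption of uniformly positive transitions and use the label model of their credit-score experiments, in which demographic parity is a linear program. For equal opportunity, we show that planning to accuracy $\varepsilon$ takes time $\exp(\Theta(\log^2(1/\varepsilon)))$, up to polynomial factors in the model size and the horizon. As a result, the best rate of a polynomial-time learner is $\exp(-\Theta(\sqrt{\log k}))$, which is slower than every power of $k$. The upper bounds are unconditional. The lower bounds assume the Exponential Time Hypothesis, in its randomized form for learning.

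## 1 Introduction

Decisions about loans, jobs and admissions affect who will be qualified later, so a fairness requirement has consequences beyond the step at which it is imposed [10, 18]. Deng et al. [3] model this as episodic reinforcement learning (RL) with a group fairness constraint at every step. Their learner needs a global optimum of a quadratically constrained program. They observe that such programs are NP-hard in general, and they use a commercial solver.

This leaves open whether their particular problem is hard, and there are reasons to hope that it is not. They assume that all transition probabilities are bounded below, so the population forgets its past at a geometric rate. In their credit-score experiments, each label is drawn afresh given the current score. We call such models *calibrated*. In a calibrated model, the only nonconvexity left is that equal opportunity divides by a qualification rate that depends on earlier decisions.

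We find the exact cost of this nonconvexity. Let $S$ be the number of states and $H$ the horizon. Suppose that every transition has probability at least $\gamma/S$, and put $\kappa=\ln\frac1{1-\gamma}$. Our contributions are the following.

1. **A lower bound.** Under the Exponential Time Hypothesis (ETH), planning to accuracy $\varepsilon$ requires time $\exp(\Omega(\ln^2(1/\varepsilon)/\kappa))$, whatever polynomial factor in $S$ and $H$ is allowed. This holds for every fixed rational $\gamma\in(0,1)$, and so even when 99% of each transition is uniform noise.

2. **A matching algorithm.** Time $\mathrm{poly}(S,H)\exp(O(\ln^2(1/\varepsilon)/\kappa))$ suffices. By comparison, gridding the true positive rates is exponential in $H$, and gridding the state distribution is exponential in $S$.

3. **The optimal efficient learning rate.** For every constant $\Lambda$, some polynomial-time learner has rate $e^{-\Lambda\sqrt{\ln k}}$. Under randomized ETH, none has rate $e^{-\omega(\sqrt{\ln k})}$, and the rate $\tilde O(k^{-1/3})$ of [3] costs time $k^{\Theta(\log k)}$.

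The theorems of [3] also assume that the optimal policy gives every action positive probability. We drop this assumption, because it implies that rejecting everyone is optimal (Proposition 6.1).

### 1.1 Related work

Equal opportunity is due to Hardt et al. [6], and Zhang et al. [18] impose it at each step on a myopic decision maker. Wen et al. [16] compute fair policies for Markov decision processes (MDPs) by linear programming. Their version of equal opportunity conditions on the *initial* qualification, so its denominators are constants. Rateike et al. [12] study fairness of the stationary distribution, and Xu et al. [17] study ratios aggregated over time. General guarantees for constrained RL, including recent last-iterate ones, concern linear or convex constraints [1, 15]. Optimizing sums of ratios over general polytopes is NP-hard [11], but this does not cover the polytopes of rapidly mixing MDPs. We know of no earlier lower bound or subexponential algorithm for stepwise equal opportunity under the positivity assumption of [3].

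The result closest in form to ours is that of Golowich et al. [5]. They give a quasi-polynomial planner and an ETH lower bound for observable POMDPs. Their policies read a short window of past observations. In our problem the features already form an MDP, and the difficulty comes from a constraint on the population. Our policies read a short window of *future Lagrange multipliers*.

Several of our tools are known. Matching expectations by a soft Bellman policy is the maximum causal entropy method of Ziebart et al. [19]. Regularized and bounded maximum-entropy multipliers appear in [4, 14], and locality in optimization over graphs is studied in [13]. Our bound on the multipliers is a local energy estimate of the kind used for elliptic equations. It needs no interior point and does not depend on $S$ or $H$. The reduction from colouring to clique is standard [2]. The reduction from clique to equal opportunity is new.

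## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation distance, and $\operatorname{osc}f=\max f-\min f$.

### 2.1 Sequential setting

The model is that of [3]. There are two groups $\vartheta\in\{\alpha,\beta\}$ with known proportions $p_\vartheta$. A state $s=(x,y)$ consists of a feature $x\in\mathcal X$ and a label $y\in\{0,1\}$, so $S=2|\mathcal X|$. Action $a=1$ accepts and action $a=0$ rejects. Each group has an initial law $p_1^\vartheta$, a time-invariant kernel $p^\vartheta(s'|s,a)$, and rewards in $[0,1]$. A policy $\pi$ specifies a rule $\pi_h^\vartheta(a|x)$ for each group and each step $h\in[H]$, where $H\ge2$.

Fix a rational $\gamma\in(0,1)$, and let $\rho=1-\gamma$ and $\kappa=\ln(1/\rho)$. Unless stated otherwise, every model satisfies the next two assumptions.

**Assumption 2.1 (Positivity).** All entries of $p_1^\vartheta$ and $p^\vartheta$ are at least $\gamma/S$.

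This is Assumption 4.1(a) of [3] with $C=\gamma/S$, the initial law being a transition out of their dummy start state. No model can have $C>1/S$.

**Assumption 2.2 (Calibration).** There is $q^\vartheta:\mathcal X\to[0,1]$ such that, under $p_1^\vartheta$ and under each $p^\vartheta(\cdot|s,a)$, the label given the feature $x$ is Bernoulli with mean $q^\vartheta(x)$.

The FICO model in Section 5 of [3] has this form. In a calibrated model, the features of each group form an MDP. Its initial law $\mu_1$, kernel $P$ and mean reward $r(x,a)$ are obtained by averaging out the labels. Conversely, any $(\mu_1,P,q,r)$ defines a calibrated model. We omit the group index when we treat one group.

Positivity gives $\mathbb P(y_h=1)\ge\gamma/2$ under every policy. It also gives $P(x'|x,a)\ge\gamma/|\mathcal X|$, and hence

$$\mathrm{TV}\big(P(\cdot|x,a),P(\cdot|x',a')\big)\le\rho\qquad\text{for all }x,a,x',a'.\tag{1}$$

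### 2.2 Fair policies

Let $\tau_h^\vartheta=\mathbb P(a_h^\vartheta=1\mid y_h^\vartheta=1)$. The average reward and the average violation of $\pi$ are

$$J(\pi)=\frac1H\sum_{h=1}^H\sum_\vartheta p_\vartheta\,\mathbb E\,r^\vartheta(x_h,a_h),\qquad \mathcal C(\pi)=\frac1H\sum_{h=1}^H|\tau_h^\alpha-\tau_h^\beta|.$$

A policy satisfies *stepwise equal opportunity*, or is *fair*, if $\mathcal C(\pi)=0$. Rejecting everyone is always fair. Let $J^*$ be the largest reward of a fair policy, and define

$$\operatorname{err}(\pi)=\max\{J^*-J(\pi),\ \mathcal C(\pi)\}.$$

The two terms are the two performance measures of [3]. We call $\pi$ *$\varepsilon$-optimal* if $\operatorname{err}(\pi)\le\varepsilon$. *Demographic parity* is defined in the same way, with $\mathbb P(a_h^\vartheta=1)$ in place of $\tau_h^\vartheta$.

### 2.3 Episodic RL protocol

A *planner* is given $H$, $\varepsilon$ and a rational model of bit length $|\mathcal M|$. A *learner* is given only $\mathcal X$, $H$, $\gamma$ and the group proportions. In episode $k$ it outputs a policy $\pi_k$ and observes one trajectory per group, including labels and rewards. It is *polynomial-time* if its first $k$ episodes take time $\mathrm{poly}(S,H,k)$.

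**Definition 2.1 (Rate).** A learner has rate $R(k)$ if there is a constant $B$ such that, for every model and every $k\ge(SH)^B$, we have $\operatorname{err}(\pi_k)\le(SH)^BR(k)$ with probability at least $2/3$.

We use ETH through the following consequence [8]: for some $c>0$, no algorithm decides 3-colourability of $N$-vertex graphs in time $O(2^{cN})$. Randomized ETH gives the same statement for bounded-error algorithms.

## 3 Planning and Learning Algorithms

The idea is to describe each rule by a few numbers, so that we never have to search over feature distributions.

**Statistics.** For one group, let

$$\phi(x,a)=\big(r(x,a),\ a\,q(x),\ q(x)\big)\in[0,1]^d,\qquad z_h(\pi)=\mathbb E^\pi\phi(x_h,a_h),$$

where $d=3$. Equal opportunity at step $h$ says that $\Gamma(z_h^\alpha,z_h^\beta)=0$, where $\Gamma(z,z')=z_2z_3'-z_2'z_3$.

**Soft policies.** For $\lambda\in(\mathbb R^d)^H$, set $V_{H+1}=0$ and

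$$Q_h(x,a)=\lambda_h\cdot\phi(x,a)+(PV_{h+1})(x,a),\qquad V_h(x)=\ln\sum_ae^{Q_h(x,a)}.\tag{2}$$

The soft policy is $\pi_h^\lambda(a|x)=e^{Q_h(x,a)-V_h(x)}$.

**Window policies.** Section 4.1 fixes an accuracy $\zeta$, a window length $w$ and a finite alphabet $\Sigma\subset\mathbb R^d$. Let $\Phi(\lambda_1,\dots,\lambda_w)$ be the first rule of the soft policy with horizon $w$, computed to within $\gamma\zeta$ by a fixed numerical procedure. A word $\lambda\in\Sigma^H$, extended by zeros, defines the policy

$$\pi[\lambda]_h=\Phi(\lambda_h,\dots,\lambda_{h+w-1}).$$

Let $\tilde z_h(\lambda)$ be the step-$h$ statistic obtained by starting from $\mu_1$ at step $\max\{1,h-w\}$ and following $\pi[\lambda]$. It depends only on the letters in positions $h-w,\dots,h+w-1$.

**Planner.** Choose one word per group by solving

$$\max_{\lambda^\alpha,\lambda^\beta\in\Sigma^H}\ \sum_{h,\vartheta}p_\vartheta\,\tilde z^\vartheta_{h,1}\qquad\text{s.t.}\quad|\Gamma(\tilde z_h^\alpha,\tilde z_h^\beta)|\le24\zeta\quad\forall h\in[H].\tag{3}$$

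Return the two window policies, or reject everyone if (3) is infeasible. Each term and each constraint involves at most $2w$ consecutive letters of each word. So (3) is a longest-path problem with $H$ layers and at most $|\Sigma|^{4w}$ nodes per layer.

**Learner.** The parameters are a confidence level $\delta\in(0,1)$ and accuracy floors $\underline\varepsilon_k\ge0$. For a large absolute constant $c_0$, let

$$u_k=c_0S\,k^{-1/3}\sqrt{\ln(Sk/\delta)/\gamma}.$$

Let $\varepsilon_k$ be a rational upper bound on $\max\{256u_k/\gamma^3,\underline\varepsilon_k\}$ that is within a factor of two. In episode $k$:

1. Estimate $\mu_1,P,q,r$ by empirical averages over the first transitions of earlier episodes. Replace each estimated row of $P$ by a nearest distribution, in TV, whose entries are all at least $\gamma/|\mathcal X|$.
2. If $\varepsilon_k\le\gamma\rho$, run the planner on these estimates with accuracy $\varepsilon_k$. Otherwise take the policy that rejects everyone.
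3. Play this policy, except that at step 1 the action is uniformly random with probability $k^{-1/3}$.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Choice of parameters

Set

$$\zeta=\frac{\gamma^2\varepsilon}{128},\qquad L=\Big\lceil\frac{8d}{\gamma^2\zeta^2}\Big\rceil,\qquad M=\frac{12L}\zeta,\qquad\Sigma=\Big(\frac{\gamma^2\zeta}d\mathbb Z\Big)^d\cap[-M,M]^d.$$

Let $w$ be the least positive integer with $dM\rho^w\le\gamma^2\zeta$. None of these quantities depends on $S$ or $H$.

**Lemma 4.1 (Bounded multipliers).** Suppose that (1) holds. For every policy $\pi^\circ$ there is $\lambda\in(\mathbb R^d)^H$ such that, for all $h$,

$$\|\lambda_h\|_2\le M\qquad\text{and}\qquad\|z_h(\pi^\lambda)-z_h(\pi^\circ)\|_2\le\zeta.$$

Bounded multipliers can be rounded, and distant ones can be ignored. This gives the next lemma.

**Lemma 4.2 (Short windows).** Suppose that (1) holds.

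(a) For every policy $\pi^\circ$ there is $\lambda\in\Sigma^H$ with $\|z_h(\pi[\lambda])-z_h(\pi^\circ)\|_\infty\le4\zeta$ for all $h$.

(b) Every $\lambda\in\Sigma^H$ satisfies $\|\tilde z_h(\lambda)-z_h(\pi[\lambda])\|_\infty\le\zeta$ for all $h$.

### 4.2 Main theorems

**Planning.** Our first theorem determines the exponent of the running time up to an absolute constant.

**Theorem 4.1.** There are constants $c_1,c_2>0$, independent of $\gamma$, such that the following hold for inputs with $0<\varepsilon\le\gamma\rho$.

(a) The planner returns a policy with $J\ge J^*-\varepsilon$ and $|\tau_h^\alpha-\tau_h^\beta|\le\varepsilon$ at every step, in time

$$\mathrm{poly}(|\mathcal M|,H)\cdot\exp\big(c_2\ln^2(1/\varepsilon)/\kappa\big).$$

(b) Under ETH, no algorithm returns an $\varepsilon$-optimal policy in time

$$\mathrm{poly}(|\mathcal M|,H)\cdot\exp\big(c_1\ln^2(1/\varepsilon)/\kappa\big).$$

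The exponent is a product of two factors. At accuracy $\varepsilon$, the population remembers about $\ln(1/\varepsilon)/\kappa$ steps, and the decision at each step can carry about $\ln(1/\varepsilon)$ bits.

**Learning.** Our second theorem gives the resulting trade-off between time and error.

**Theorem 4.2.** (a) With probability at least $1-\delta$, the learner of Section 3 satisfies, for all $k$,

$$\operatorname{err}(\pi_k)=O_\gamma\Big(S\,k^{-1/3}\sqrt{\ln(Sk/\delta)}+\underline\varepsilon_k\Big).$$

With $\underline\varepsilon_k=0$, it runs in time $\mathrm{poly}(S,H)\,k^{O(\log k)}$. With $\underline\varepsilon_k=e^{-\Lambda\sqrt{\ln k}}$ for a constant $\Lambda>0$, it is polynomial-time and has rate $e^{-\Lambda\sqrt{\ln k}}$.

(b) Assume randomized ETH. No polynomial-time learner has rate $e^{-\chi(k)}$ with $\chi(k)/\sqrt{\ln k}\to\infty$. No learner that runs in time $\mathrm{poly}(S,H)\,k^{o(\log k)}$ has rate $k^{-c}$ for any $c>0$.

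**Remark 4.1.** For demographic parity, the planner can be replaced by a linear program over occupancy measures, as in [16]. The bound in (a) then holds with $\underline\varepsilon_k=0$ in polynomial time (Appendix A.5). So the two fairness notions, which receive the same rate in [3], are separated once the learner must be efficient.

## 5 Hard Instances

**Setting.** Let $G$ be a graph on $\{0,\dots,n\}$ with $n\ge1$, and let $m\ge2$. Put $W_{jj'}=0$ if $j$ and $j'$ are adjacent, and $W_{jj'}=1$ otherwise. In particular $W_{jj}=1$.

In our model, some applicants carry a random score in $[n]$. Equal opportunity makes it costly to do anything except apply one deterministic threshold $j_h\in\{0,\dots,n\}$ to all of them, and it leaves all thresholds equally good. A few applicants return after fewer than $m$ steps. Their rewards test whether the two thresholds they met are adjacent in $G$. All tests can be passed exactly when $G$ has an $m$-clique.

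We first describe an *ideal* model and then make it positive. The group proportions are $1/2$. Put $b=\gamma/2$.

**Group $\beta$.** States are independent and uniform at every step, and the reward is $ba$. The expected reward at step $h$ is therefore $b\tau_h^\beta$.

**Features of group $\alpha$.** There are three kinds:

- special features $\circ,\top,\bot$, with $q(\circ)=1/2$, $q(\top)=1$ and $q(\bot)=0$;
- *first queries* $\langle i\rangle$, with *score* $i\in[n]$;
- *records* $\langle i,a,i',\ell\rangle$, with $i,i'\in[n]$, $a\in\{0,1\}$ and $\ell\in[m-1]$.

A record with $\ell=1$ is a *second query*, with score $i'$. First queries and records have $q=0$.

**Transitions.** From any feature and under either action, the individual moves to $\circ$ with probability $\gamma$, and to a uniformly random first query with probability $\gamma\rho$. With the remaining probability $\rho^2$, the individual makes a *regular move*:

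- At a query of either kind with action $a$, toss a fair coin. On heads, go to $\top$ if $a=1$ and to $\bot$ if $a=0$. On tails, a first query $\langle i\rangle$ goes to $\langle i,a,i',\ell\rangle$ with $i'$ and $\ell$ independent and uniform, and a second query goes to $\bot$.
- At a record with $\ell>1$, decrease $\ell$ by one.
- At $\circ$, $\top$ or $\bot$, go to $\bot$.

The initial law is the transition law out of $\bot$. Every row puts mass $\gamma$ on $\circ$, so (1) holds.

**Reward function.** Define

$$\omega_\ell=\frac{\gamma\rho^{2\ell+1}}{2(m-1)},\qquad\omega=\gamma\rho+\sum_{\ell=1}^{m-1}\omega_\ell,\qquad v=\frac{\rho^2\omega}{2n},\qquad\theta=\frac{b^2v^2}2,\qquad\xi=\frac\theta{18n^2}.$$

Here $\omega\le1$ is the probability of being at a query at any step $h\ge m$. Let

$$F(t)=\frac{b^2}{b+vt},\qquad g_i=F(i-1)-F(i)\in(0,v].$$

With $\mathbf e_0,\dots,\mathbf e_n$ the standard basis of $\mathbb R^{n+1}$, let

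$$\psi(i,a)=\mathbf e_0+na(\mathbf e_i-\mathbf e_{i-1}),\qquad K(i,a,i',a')=\psi(i,a)^{\mathsf T}W\psi(i',a').$$

Since $\|\psi\|_1\le3n$, we have $|K|\le9n^2$. Group $\alpha$ has three kinds of reward:

- accepting $\top$ earns $-1$;
- accepting a query of either kind with score $i$ earns $ng_i/\omega\le1/2$;
- taking action $a'$ at $\langle i,a,i',1\rangle$ earns, in addition, $-\xi K(i,a,i',a')$.

All other rewards are zero. The rewards lie in $[-1,1]$. We define $J$ after applying $r\mapsto(1+r)/2$ in both groups.

**Positivity.** Put

$$\Delta=\xi\omega_{m-1}/m,\qquad\varepsilon=\Delta/40,\qquad\eta=\gamma^2\varepsilon/9.$$

Let $N_0$ be the number of features defined so far. The *final* model makes three changes to group $\alpha$.

1. With probability $\eta$, each regular move is replaced by a move to a uniformly random feature. This applies also to the initial law.
2. The function $q$ is clipped to $[\eta,1-\eta]$.
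3. The feature $\circ$ is then split into $N_1=\lceil N_0/(\rho\eta)^2\rceil$ identical, equally likely copies.

Group $\beta$ is uniform on the resulting state space.

**Results.** The first lemma explains why one common threshold is best. Its function $F$ will come from the denominator of $\tau^\alpha$.

**Lemma 5.1.** Let $f\in[0,1]^n$ and $t=\sum_if(i)$, and let $j$ be an integer nearest to $t$. Then

$$\sum_ig_if(i)+F(t)\le b-\theta\sum_i\big|f(i)-\mathbf 1\{i\le j\}\big|.$$

Equality holds when $f(i)=\mathbf 1\{i\le j\}$ for all $i$.

**Lemma 5.2.** The final model satisfies Assumptions 2.1 and 2.2, and $\varepsilon\le\gamma\rho$. The quantities $S$ and $1/\varepsilon$ are at most $(nm/(\gamma\rho^m))^{O(1)}$, with an absolute constant in the exponent. Let $J_0=\frac12+\frac b4$. For every $H\ge m/\varepsilon$:

(a) If $G$ has an $m$-clique, then $J^*\ge J_0-2\varepsilon$.

(b) Otherwise, every policy with $\mathcal C(\pi)\le\varepsilon$ has $J(\pi)\le J_0-7\varepsilon$.

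The gap does not shrink as $H$ grows, so the hardness is not caused by the start or the end of an episode.

## 6 Discussion

We close with the role of the assumptions and the scope of the results.

### 6.1 Interior optimal policies

Assumption 4.1(b) of [3] bounds all action probabilities of the optimal policy away from zero. No lower bound can hold under it, because zero error is then attainable without any data.

**Proposition 6.1.** Consider a positive model, calibrated or not, under equal opportunity or demographic parity. If some optimal fair policy has $0<\pi_h^\vartheta(1|x)<1$ for all $\vartheta,h,x$, then rejecting everyone is an optimal fair policy.

### 6.2 Models without calibration

Our lower bounds apply to the full model of [3], which contains the calibrated one. The upper bounds do not extend to it unless P = NP (or, for learning, NP ⊆ BPP). The reason is unrelated to fairness: it is a version of the known hardness of memoryless policies [9].

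**Proposition 6.2.** For some constant $\varepsilon_0(\gamma)>0$, it is NP-hard to find an $\varepsilon_0$-optimal policy under Assumption 2.1 alone, even with $H=2$.

### 6.3 Other constraints and open questions

Lemmas 4.1 and 4.2 hold for any $\phi$ with values in $[0,1]^d$. The same planner therefore handles any stepwise constraints given by efficiently computable Lipschitz functions of a fixed number of statistics, such as equalized odds. With more groups, the exponent is multiplied by the number of groups. We do not prove that this factor is necessary.

Our hard instances have some transition probabilities much larger than $1/S$. We leave open the complexity when all of them are $\Theta(1/S)$. We also do not claim that $k^{-1/3}$ is the best rate with unlimited computation.

## References

[1] K. Brantley, M. Dudík, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins, and W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. arXiv:2006.05051, 2020.

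[2] M. Cygan et al. *Parameterized Algorithms*, Chapter 14. Springer, 2015.

[3] Z. Deng, H. Sun, Z. S. Wu, L. Zhang, and D. C. Parkes. Reinforcement learning with stepwise fairness constraints. arXiv:2211.03994, 2022.

[4] M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

[5] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[6] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[7] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[9] M. L. Littman. Memoryless policies: theoretical limitations and practical results. *Simulation of Adaptive Behavior*, 1994.

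[10] L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. *ICML*, 2018.

[11] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 1996.

[12] M. Rateike, I. Valera, and P. Forré. Designing long-term group fair policies in dynamical systems. arXiv:2311.12447, 2023.

[13] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 2022.

[14] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.

[15] N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.

[16] M. Wen, O. Bastani, and U. Topcu. Algorithms for fairness in sequential decision making. *AISTATS*, 2021.

[17] Y. Xu et al. Adapting static fairness to sequential decision-making: bias mitigation strategies towards equal long-term benefit rate. arXiv:2309.03426, 2023.

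[18] X. Zhang, R. Tu, Y. Liu, M. Liu, H. Kjellström, K. Zhang, and C. Zhang. How do fair decisions fare in long-term qualification? *NeurIPS*, 2020.

[19] B. D. Ziebart, J. A. Bagnell, and A. K. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

## A Omitted Proofs

### A.1 Standard estimates

**Lemma A.1.** Consider two feature MDPs, one of which satisfies (1), each with a policy. Suppose that their initial laws and corresponding rows differ by at most $u$ in TV, that their functions $r$ and $q$ differ by at most $u$ pointwise, and that their acceptance probabilities differ by at most $u'$. Then $\|z_h-z_h'\|_\infty\le(2u+u')/\gamma$ for all $h$.

*Proof.* Let $T_h$ be the TV distance between the two laws of $(x_h,a_h)$. Then $T_1\le u+u'$, and (1) gives $T_{h+1}\le\rho T_h+u+u'$. Hence $T_h\le(u+u')/\gamma$. The change in $\phi$ adds at most $u$. ∎

To pass from statistics to true positive rates, note that if $B\ge\gamma/2$, $B'>0$ and $0\le A'\le B'$, then

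$$\Big|\frac AB-\frac{A'}{B'}\Big|\le\frac2\gamma\big(|A-A'|+|B-B'|\big).\tag{4}$$

**Lemma A.2.** Suppose that (1) holds, and let $V,V'$ be the soft values of $\lambda,\lambda'$, both extended by zeros. Then $\operatorname{osc}(V_h-V_h')$ and $\max_x|\pi_h^\lambda(1|x)-\pi_h^{\lambda'}(1|x)|$ are both at most

$$\sum_{j\ge0}\rho^j\|\lambda_{h+j}-\lambda'_{h+j}\|_1.$$

*Proof.* The difference $V_h(x)-V_h'(x)$ lies between the minimum and the maximum of $Q_h-Q_h'$. By (1), $\operatorname{osc}(Pf)\le\rho\operatorname{osc}f$. Therefore

$$\operatorname{osc}(V_h-V_h')\le\operatorname{osc}(Q_h-Q_h')\le\|\lambda_h-\lambda_h'\|_1+\rho\operatorname{osc}(V_{h+1}-V_{h+1}').$$

Iterating bounds both oscillations. Finally, $\pi_h^\lambda(1|x)$ is the logistic function of $Q_h(x,1)-Q_h(x,0)$, and the logistic function is 1-Lipschitz. ∎

### A.2 Proof of Lemma 4.1

Let $\sigma=\zeta^2/(12L)$. Differentiating (2) backwards in time gives $\nabla_{\lambda_h}(\mu_1\cdot V_1)=z_h(\pi^\lambda)$. These gradients are bounded, so the smooth function

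$$\lambda\mapsto\mu_1\cdot V_1-\sum_h\lambda_h\cdot z_h(\pi^\circ)+\frac\sigma2\sum_h\|\lambda_h\|_2^2$$

has a minimizer. At this minimizer,

$$e_h:=z_h(\pi^\circ)-z_h(\pi^\lambda)=\sigma\lambda_h.$$

Since $\zeta/\sigma=M$, it suffices to prove that $\|e_h\|_2\le\zeta$.

*A one-step inequality.* By (2),

$$\lambda_h\cdot\phi(x,a)=V_h(x)-(PV_{h+1})(x,a)+\ln\pi_h^\lambda(a|x).$$

Take the expectation under $\pi^\circ$, subtract the expectation under $\pi^\lambda$, and multiply by $\sigma$. The logarithm has expectation at most $0$ under $\pi^\circ$ and at least $-\ln2$ under $\pi^\lambda$. Let $\mu_h^\circ$ and $\mu_h^\lambda$ be the two laws of $x_h$, and put $D_h=\sigma(\mu_h^\circ-\mu_h^\lambda)\cdot V_h$. We obtain

$$\|e_h\|_2^2\le D_h-D_{h+1}+\sigma.\tag{5}$$

The soft values of $\lambda'=0$ are constant in $x$. So Lemma A.2 gives

$$|D_h|\le\sigma\operatorname{osc}V_h\le\sqrt d\sum_{j\ge0}\rho^j\|e_{h+j}\|_2.\tag{6}$$

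Set $e_h=0$ and $D_h=0$ for $h\notin[H]$. Since $D_1=D_{H+1}=0$, both (5) and (6) hold for every integer $h$.

*Localization.* Let $E$ be the largest sum of $\|e_h\|_2^2$ over $L$ consecutive integers, attained on $\{t,\dots,t+L-1\}$. By (6) and Cauchy–Schwarz, the average of $|D_h|$ over any $L$ consecutive integers is at most $\sqrt{dE/(\gamma^2L)}$.

Choose $t_1\in\{t-L+1,\dots,t\}$ and $t_2\in\{t+L,\dots,t+2L-1\}$ at which $|D_h|$ is at most this value. Summing (5) over $t_1\le h<t_2$ gives

$$E\le2\sqrt{\frac{dE}{\gamma^2L}}+3L\sigma\le\frac E2+\frac{2d}{\gamma^2L}+3L\sigma.$$

Hence $E\le4d/(\gamma^2L)+6L\sigma\le\zeta^2$. ∎

### A.3 Proof of Lemma 4.2

(a) Take $\lambda$ from Lemma 4.1 and round its coordinates towards zero to obtain $\bar\lambda\in\Sigma^H$. Then $\|\lambda_h-\bar\lambda_h\|_1\le\gamma^2\zeta$.

Fix $h$, and let $\lambda'$ agree with $\bar\lambda$ up to position $h+w-1$ and vanish afterwards. Trailing zero multipliers only add constants in (2). So $\pi[\bar\lambda]_h$ is within $\gamma\zeta$ of $\pi_h^{\lambda'}$. By Lemma A.2, the latter differs from $\pi_h^\lambda$ by at most

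$$\frac{\gamma^2\zeta}\gamma+\frac{dM\rho^w}\gamma\le2\gamma\zeta.$$

Lemma A.1, with $u=0$ and $u'=3\gamma\zeta$, shows that the statistics of $\pi[\bar\lambda]$ and $\pi^\lambda$ differ by at most $3\zeta$. Lemma 4.1 adds $\zeta$.

(b) If $h\le w+1$, the two statistics are equal. Otherwise, they come from two laws at step $h-w$ that are followed by the same $w$ transitions. By (1), they differ by at most $\rho^w\le\zeta$. ∎

### A.4 Proof of Theorem 4.1(a)

We prove a slightly stronger statement, for use in Appendix A.5. Suppose that the planner is given feature MDPs that satisfy (1), and whose statistics are within $\zeta$ of the true ones in sup norm for every policy and step. We show that the guarantee then holds in the true model.

Let $\pi^*$ be an optimal fair policy of the true model. Apply Lemma 4.2 to $\pi^*$ in each of the given MDPs. This yields two words whose local statistics $\tilde z_h$ are within $6\zeta$ of the true $z_h(\pi^*)$. The function $\Gamma$ is 4-Lipschitz on $[0,1]^6$ in the sup norm. So these words are feasible in (3), with objective at least $H(J^*-6\zeta)$.

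The true statistics of the returned policy are within $2\zeta$ of its local statistics. Hence its reward is at least $J^*-8\zeta\ge J^*-\varepsilon$, and $|\Gamma(z_h^\alpha,z_h^\beta)|\le32\zeta$. Both true qualification rates are at least $\gamma/2$, so

$$|\tau_h^\alpha-\tau_h^\beta|\le128\zeta/\gamma^2=\varepsilon.$$

For the running time, $\varepsilon\le\gamma\rho$ implies $\ln(1/\varepsilon)\ge\max\{\kappa,\ln(1/\gamma)\}$. Thus $\ln|\Sigma|=O(\ln(1/\varepsilon))$ and $w=O(\ln(1/\varepsilon)/\kappa)$, with absolute constants. Each stage of (2) is 1-Lipschitz in the sup norm, and the values in a window are at most $w(dM+1)$ in absolute value. So $\Phi$ and $\tilde z_h$ can be computed in time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$. The longest-path computation has $H|\Sigma|^{O(w)}$ steps, which gives the stated bound. ∎

### A.5 Proof of Theorem 4.2(a)

We first show that, with probability at least $1-\delta$, all estimates in every episode $k$ have error at most $u_k$ in the sense of Lemma A.1. Fix $k$. We may assume $u_k<1$, which gives $k\ge2$ and $\gamma k^{2/3}>c_0^2S^2\ln(Sk/\delta)$.

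Given the past, each earlier episode starts with a given pair $(x,a)$ with probability at least $\gamma k^{-1/3}/S$. The number of such starts therefore stochastically dominates a binomial variable with mean at least $\gamma k^{2/3}/(2S)$. By Chernoff's bound and a union bound, all these counts are at least $\gamma k^{2/3}/(4S)$, except with probability $\delta/(4k^2)$.

Successive observations at a pair $(x,a)$ are i.i.d., and so are the initial features. Apply Hoeffding's inequality with a union bound over groups, pairs, subsets of $\mathcal X$ and sample sizes $N\le k$. Except with probability $\delta/(4k^2)$, every estimate based on $N$ samples has error $O(\sqrt{S\ln(Sk/\delta)/N})$.

Projecting the rows at most doubles the error, because the true rows belong to the target set. Rounding the observed rewards to multiples of $1/k$ adds at most $1/k$. The total error is at most $u_k$ when $c_0$ is large, and the failure probabilities sum to less than $\delta$.

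On this event, Lemma A.1 shows that the estimated statistics are within $2u_k/\gamma\le\gamma^2\varepsilon_k/128$ of the true ones. If $\varepsilon_k\le\gamma\rho$, Appendix A.4 shows that the planner's policy is $\varepsilon_k$-optimal. Otherwise the error is at most $1\le\varepsilon_k/(\gamma\rho)$. Exploration adds $O(k^{-1/3}/\gamma^2)$, by Lemma A.1 and (4). This proves the error bound. The time bounds follow from Theorem 4.1(a), since $\varepsilon_k\ge\max\{k^{-1/3},\underline\varepsilon_k\}$. ∎

For Remark 4.1, maximize the estimated reward over occupancy measures, subject to estimated acceptance rates that differ by at most $4u_k/\gamma$ at each step. This is a linear program. By Lemma A.1, whose proof also covers the statistic $a$, the true optimal policy is feasible for it. Its solution therefore has true regret at most $4u_k/\gamma$ and true violation at most $8u_k/\gamma$.

### A.6 Proof of Lemma 5.1

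Since $b+vn\le1$, we have $F''\ge2b^2v^2=4\theta$ on $[0,n]$. In particular $g_i-g_{i+1}\ge4\theta$.

Put $A=\sum_{i\le j}(1-f(i))$ and $A'=\sum_{i>j}f(i)$. Then $t-j=A'-A$, and the distance in the lemma is $A+A'$. Because $b=F(0)=F(j)+\sum_{i\le j}g_i$, the deficit $Z=b-\sum_ig_if(i)-F(t)$ equals

$$Z=F(j)-F(t)+\sum_{i\le j}g_i(1-f(i))-\sum_{i>j}g_if(i).$$

It vanishes at a threshold, which covers the cases $t=0$ and $t=n$. Now let $0<t<n$ and $s=|t-j|\le1/2$.

If $t\ge j$, strong convexity on $[j,j+1]$ gives

$$F(t)\le F(j)-sg_{j+1}-2\theta s(1-s)\le F(j)-sg_{j+1}-\theta s.$$

Since $A'=A+s$,

$$Z\ge sg_{j+1}+\theta s+(g_{j+1}+4\theta)A-g_{j+1}A'=\theta s+4\theta A\ge\theta(A+A').$$

If $t<j$, then in the same way $F(t)\le F(j)+sg_j-\theta s$. Since $A=A'+s$,

$$Z\ge-sg_j+\theta s+g_jA-(g_j-4\theta)A'=\theta s+4\theta A'\ge\theta(A+A').\qquad∎$$

### A.7 Proof of Lemma 5.2

Steps 1–4 concern the ideal model with unscaled rewards. Let $U$ be the sum of the expected rewards over both groups and all steps, so that $J=\frac12+\frac U{4H}$.

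**Step 1: the queries.** For $\ell\in[m-1]$ and $h>\ell$, let $\mathcal E_{h,\ell}$ be the event that $x_h$ is a second query created by a first query at step $h-\ell$. It requires a move to a first query, then $\ell$ regular moves, with tails and the choice of $\ell$ at the first of them. None of these random choices depends on scores or actions. Hence, under every policy, $\mathbb P(\mathcal E_{h,\ell})=\omega_\ell$, and the two scores are independent and uniform given $\mathcal E_{h,\ell}$.

It follows that, for $h\ge m$, a query with score $i$ has probability exactly $\omega/n$. Let $f_h(i)$ be the probability of acceptance given such a query. Let $t_h=\sum_if_h(i)$, let $j_h$ be an integer nearest to $t_h$, and put

$$\mathrm{dist}_h=\sum_i|f_h(i)-\mathbf 1\{i\le j_h\}|.$$

Only accepted queries lead to $\top$. So, writing $\mu_h$ for the law of $x_h$, we have $\mu_{h+1}(\top)=vt_h$.

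**Step 2: the effect of equal opportunity.** Write $U=\sum_{h=1}^H(A_h+T_h-Y_h)$. Here $A_h\in[0,1/2]$ is the expected reward for accepting queries, $Y_h\in[-1/2,1/2]$ is the expectation of the charge $\xi K$ at second queries, and

$$T_h=b\tau_h^\beta-\mu_h(\top)\pi_h^\alpha(1|\top)\in[-1,1].$$

Qualified members of group $\alpha$ are found only at $\circ$ and $\top$, and $\mu_h(\circ)q(\circ)=b$. Therefore

$$\tau_h^\alpha=\frac{b\,\pi_h^\alpha(1|\circ)+\mu_h(\top)\pi_h^\alpha(1|\top)}{b+\mu_h(\top)},$$

and so

$$T_h\le\frac{b^2}{b+\mu_h(\top)}+|\tau_h^\alpha-\tau_h^\beta|.$$

Equality holds for a fair policy that accepts $\circ$ and rejects $\top$.

For $m\le h\le H-1$ we have $A_h=\sum_ig_if_h(i)$. Lemma 5.1 then gives

$$A_h+T_{h+1}\le b-\theta\,\mathrm{dist}_h+|\tau_{h+1}^\alpha-\tau_{h+1}^\beta|.\tag{7}$$

**Step 3: the adjacency tests.** For every $j\in\{0,\dots,n\}$, telescoping gives

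$$\frac1n\sum_{i=1}^n\psi(i,\mathbf 1\{i\le j\})=\mathbf e_j.$$

Let $2m\le h\le H-1$. Inside $K$, replace the two actions by those that the thresholds $j_{h-\ell}$ and $j_h$ prescribe. By Step 1, this turns $\mathbb E[K\mathbf 1_{\mathcal E_{h,\ell}}]$ into $\omega_\ell W_{j_{h-\ell}j_h}$.

Call a decision at a query *deviant* if it differs from the one prescribed by the threshold of its step. The replacement changes $\xi K$ by at most $18n^2\xi=\theta$, and only when one of the two decisions is deviant. Along any trajectory, each query belongs to at most one pair of first and second queries. A deviant decision at a step $h\ge m$ has probability $(\omega/n)\,\mathrm{dist}_h\le\mathrm{dist}_h$. Hence

$$\sum_{h=2m}^{H-1}Y_h\ge\xi\sum_{h=2m}^{H-1}\sum_{\ell=1}^{m-1}\omega_\ell W_{j_{h-\ell}j_h}-\theta\sum_{h=m}^{H-1}\mathrm{dist}_h.\tag{8}$$

This holds for all policies, including those that use the contents of a record.

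**Step 4: the gap.** Inequalities (7) and (8) leave out $m$ terms $A_h$, $m$ terms $T_h$ and $2m$ terms $Y_h$. Their absolute values sum to at most $5m/2$. When we combine (7) and (8), the distances cancel:

$$U\le bH+3m+H\mathcal C(\pi)-\xi\sum_{h=2m}^{H-1}\sum_{\ell=1}^{m-1}\omega_\ell W_{j_{h-\ell}j_h}.$$

Suppose that $G$ has no $m$-clique. The range $\{2m,\dots,H-1\}$ contains at least $H/m-3$ disjoint blocks of $m$ consecutive steps. Each block contains two steps whose thresholds are equal or nonadjacent, and so costs at least $\xi\omega_{m-1}=m\Delta$. Since $3\Delta\le1$, every policy satisfies

$$J(\pi)\le J_0+\frac mH+\frac{\mathcal C(\pi)}4-\frac\Delta4.\tag{9}$$

Suppose instead that $G$ has an $m$-clique. Let the thresholds cycle through its vertices. In group $\alpha$, accept $\circ$, reject $\top$, and apply the current threshold at every query. In group $\beta$, accept with probability $\tau_h^\alpha$. This policy is fair. For it, the left side of (7) equals $b$, and every $Y_h$ in (8) vanishes. Hence $U\ge bH-3m$, and

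$$J\ge J_0-m/H.\tag{10}$$

**Step 5: the final model.** Splitting $\circ$ changes nothing, because a rule on the copies acts only through its average. For the other two changes, apply Lemma A.1 with $u=\eta$. Under any policy, $z_h^\alpha$ moves by at most $2\eta/\gamma$. Thus $J$ moves by at most $\varepsilon/9$. Both models have qualification rates at least $\gamma/2$, so by (4) each $\tau_h^\alpha$ moves by at most $8\eta/\gamma^2=8\varepsilon/9$.

For (a), keep the policy of group $\alpha$ from Step 4, and let group $\beta$ accept with the new probability $\tau_h^\alpha$. This policy is exactly fair. By (10), its reward is at least $J_0-m/H-\varepsilon\ge J_0-2\varepsilon$.

For (b), a policy with violation at most $\varepsilon$ in the final model has violation at most $2\varepsilon$ in the ideal one. By (9), its reward in the final model is at most

$$J_0+\varepsilon+\frac\varepsilon2-10\varepsilon+\frac\varepsilon9\le J_0-7\varepsilon.$$

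The final model is calibrated by construction, and $S\ge2N_1$. In every row and in the initial law, a state whose feature is a copy of $\circ$ has probability at least $\gamma/(2N_1)\ge\gamma/S$. Every other state has probability at least $\rho^2\eta^2/N_0\ge1/N_1\ge\gamma/S$. So the model is positive.

Finally, $N_0=O(n^2m)$ and $v\ge\gamma\rho^3/(2n)$. Hence $1/\varepsilon=O(m^2n^4\gamma^{-5}\rho^{-2m-5})$, and the bound on $S$ follows. Also $\varepsilon\le\omega_{m-1}\le\gamma\rho$. ∎

### A.8 Proof of Theorems 4.1(b) and 4.2(b)

Take a 3-colouring instance with $N$ vertices, where $N$ is large in terms of $\gamma$. Split its vertices into $m=\lceil\sqrt{N/\kappa}\rceil$ nonempty blocks of size at most $\lceil N/m\rceil$. If some block has no proper colouring, answer no.

Otherwise, let the vertices of $G$ be the proper colourings of single blocks. Join two of them if they colour different blocks and their union is proper. Then $G$ has an $m$-clique exactly when the instance is 3-colourable. Moreover,

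$$n\le m\,3^{\sqrt{\kappa N}+1},\qquad\rho^{-m}\le e^{\sqrt{\kappa N}+\kappa}.$$

Build the model of Lemma 5.2 with $H=\lceil m/\varepsilon\rceil$. This takes time $e^{O(\sqrt N)}$, and for an absolute constant $c_3$,

$$S,\ H,\ 1/\varepsilon\ \le\ \exp\big(c_3\sqrt{\kappa N}\big).\tag{11}$$

Given a policy, we can test in polynomial time whether $\mathcal C\le\varepsilon$ and $J\ge J_0-3\varepsilon$. By Lemma 5.2, every $\varepsilon$-optimal policy passes when the instance is colourable, and no policy passes when it is not.

*Planning.* By (11), $\ln^2(1/\varepsilon)/\kappa\le c_3^2N$. An algorithm as in Theorem 4.1(b), followed by the test, would decide 3-colourability in time $\exp(O(c_1N)+o(N))$. The constant in $O(c_1N)$ is absolute. This contradicts ETH when $c_1$ is small enough.

*Learning.* Simulate the learner on the model for $k$ episodes and apply the test to $\pi_k$. The rational transitions can be sampled from fair coins with polynomial overhead and total error probability at most $1/100$. The test never accepts an instance that is not colourable.

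Suppose that the learner is polynomial-time and has rate $e^{-\chi(k)}$, where $\chi(k)/\sqrt{\ln k}\to\infty$. Fix any $c'>0$ and take $k=2^{\lceil c'N\rceil}$. Then $\chi(k)/\sqrt N\to\infty$, while $(SH)^B/\varepsilon=e^{O(\sqrt N)}$ by (11). So for large $N$ we have $k\ge(SH)^B$, and $\pi_k$ is $\varepsilon$-optimal with probability at least $2/3$. The total time is $2^{O(c'N)}$, with a constant that does not depend on $c'$. Since $c'$ is arbitrary, this contradicts randomized ETH.

Suppose finally that the learner has rate $k^{-c}$, where we may assume that $c\le1$ is rational, and runs in time $\mathrm{poly}(S,H)\,k^{o(\log k)}$. Take

$$k=\big\lceil((SH)^B/\varepsilon)^{1/c}\big\rceil=e^{O(\sqrt N)}.$$

Again $\pi_k$ is $\varepsilon$-optimal with probability at least $2/3$. The total time is $2^{o(N)}$, which contradicts randomized ETH. ∎
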